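# The Laws of Positive Announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive arbitrary public announcement logic ($APAL^+$) quantifies over announcements of positive formulas. Its quantifier satisfies reflexivity, Church–Rosser and McKinsey, but not transitivity. We determine all its *laws*: the schemas, built from the quantifier and Boolean connectives, all of whose instances are valid. On $\mathcal S5$ models, with at least two agents and infinitely many atoms, they form exactly the normal modal logic generated by these three principles. Adding transitivity gives exactly the laws of the unrestricted quantifier of $APAL$. The main step is to realise every finite reflexive frame with a sink by positive announcements. We also axiomatise the joint laws of the positive quantifier and its finite iteration, and show that iteration increases expressivity. Recognising laws is PSPACE-complete without iteration and EXPTIME-complete with it.

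## 1 Introduction and overview

In public announcement logic [15], the formula $[\psi]\varphi$ says that, if $\psi$ is true, then $\varphi$ holds once the states falsifying $\psi$ have been deleted. Arbitrary public announcement logic, $APAL$ [1], adds a quantifier: $\Box\varphi$ says that $[\psi]\varphi$ holds for every epistemic formula $\psi$. Van Ditmarsch, French and Hales [19] introduced the variant $APAL^+$. Its quantifier, here written $\Box_+$, ranges only over *positive* formulas, in which no knowledge operator occurs under a negation.

They showed that $\Box_+$ is normal and satisfies reflexivity, Church–Rosser and McKinsey, as $\Box$ does. They also found a difference: two positive announcements can achieve a goal that no single one achieves, so $\Diamond_+\Diamond_+\varphi\to\Diamond_+\varphi$ is invalid.

We ask how much of composability is left, and more generally whether $\Box_+$ has any laws beyond those listed in [19]. There is reason to expect some. Positive formulas are closed under conjunction and disjunction, and once true they stay true. Perhaps three rounds of positive communication can always be replaced by two, or perhaps the number of rounds can be bounded in terms of the goal. Either would limit the search for a protocol that achieves a given goal with positive messages.

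Neither holds, and there are no further laws. We work on $\mathcal S5$ models with at least two agents and infinitely many atoms, and laws contain only quantifiers and Boolean connectives. We write $\Box_*$ for quantification over finite sequences of positive announcements. Our results are as follows.

1. The laws of $\Box_+$ form the logic $\mathbf{KT}+(\Diamond_+\Box_+x\leftrightarrow\Box_+\Diamond_+x)$, also when only finite models are considered. Adding transitivity gives $\mathbf{S4.2.1}$, and these are exactly the laws of $\Box$.
2. Every finite reflexive frame with a sink (a point that all points see and that sees only itself) is the exact pattern of one-step positive reachability between some epistemically definable situations.
3. The joint laws of $\Box_+$ and $\Box_*$ are given by the usual iteration axioms and one further, independent axiom. Recognising them is EXPTIME-complete. For $\Box_+$ alone it is PSPACE-complete.
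4. For every $n\ge1$, the fixed goal $K_ap\wedge\neg K_bK_ap$ needs exactly $n$ positive announcements on a model with $3n+3$ states. No formula of $APAL^+$ expresses that some finite number suffices, even on finite models.

The closest earlier results are the individual validities and the two-round counterexample in [1, 19]; see also the survey [18]. Dolgorukov [5] recently showed that two coalition announcements can also do more than one. Schematic validity for specific announcements, without quantifiers, was studied by Holliday, Hoshi and Icard [12].

Our question has the form of the one Hamkins and Löwe answered for forcing [11], and we use the method of labelling finite frames by formulas [10, 11]. Saveliev and Shapirovsky [16] obtained $\mathbf{S4.2.1}$ for the submodel relation on first-order structures in suitable signatures. Those relations are transitive. Here the difficulty is to prevent one announcement from doing the work of two, while keeping control of all unintended announcements.

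Section 2 gives the definitions and proves soundness. Section 3 treats rounds and expressivity. Section 4 contains the representation theorems, Section 5 the completeness results, and Section 6 the complexity results.

## 2 Announcement logics and their laws

We fix a countably infinite set of atoms and a set of agents containing distinct $a$ and $b$. In the models we construct, all other agents have the identity relation, and atoms that are not mentioned are false everywhere.

### 2.1 Structural notions

An *epistemic model* $M=(S,\sim,V)$ has a non-empty set of states, an equivalence relation $\sim_c$ for each agent $c$, and a valuation. We write $M_s$ for $M$ with designated state $s$, and $M|X$ for the submodel on a non-empty $X\subseteq S$.

**Definition 2.1.** A relation $Z$ on $S$ is a *simulation* if, whenever $uZv$, the states $u$ and $v$ satisfy the same atoms, and for every agent $c$ and $u'\sim_cu$ there is $v'\sim_cv$ with $u'Zv'$.

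In particular, a function $S\to S$ that preserves the truth values of all atoms and every $\sim_c$ is a simulation.

**Definition 2.2.** A *sink frame* is a triple $(W,R,e)$, where $R$ is a reflexive relation on $W$, $wRe$ for all $w\in W$, and $eRw$ only for $w=e$. It is *acyclic* if its only cycles are loops.

### 2.2 Syntax and semantics

Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_c\varphi\mid[\varphi]\varphi\mid\Box\varphi\mid\Box_+\varphi\mid\Box_*\varphi .$$
The duals of $K_c,\Box,\Box_+,\Box_*$ are $L_c,\Diamond,\Diamond_+,\Diamond_*$. The language of $APAL^+$ omits $\Box$ and $\Box_*$.

*Epistemic* formulas contain no announcements or quantifiers. *Positive* formulas are built from literals by $\wedge,\vee,K_c$. *Existential* formulas are built from literals by $\wedge,\vee,L_c$. We identify the negation of an existential formula with its positive equivalent, and take $\top$ to be $p\vee\neg p$.

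Atoms, connectives and $K_c$ have their usual semantics. Writing $M|\psi$ for the restriction of $M$ to the states satisfying $\psi$, we put:

- $M_s\models[\psi]\varphi$ iff $M_s\models\psi$ implies $(M|\psi)_s\models\varphi$;
- $M_s\models\Box\varphi$ iff $M_s\models[\psi]\varphi$ for all epistemic $\psi$;
- $M_s\models\Box_+\varphi$ iff $M_s\models[\psi]\varphi$ for all positive $\psi$;
- $M_s\models\Box_*\varphi$ iff $M_s\models\Box_+^n\varphi$ for all $n\ge0$.

If $\psi$ is positive (epistemic) and true at $s$, we call $M|\psi$ a *positive (epistemic) update* of $M$ at $s$. The following standard fact is proved by induction on $\psi$.

**Lemma 2.3** ([3, 19]). If $Z$ is a simulation, $uZv$, and a positive formula $\psi$ is true at $v$, then $\psi$ is true at $u$.

### 2.3 Laws

**Definition 2.4.** A *schema* is built from variables $x,y,\dots$ by Boolean connectives and quantifiers. It is a *law* if every uniform substitution of formulas for its variables gives a valid formula.

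We never mix $\Box$ with the other two quantifiers in a schema. On a frame $(W,R)$ we read schemas as ordinary modal formulas. Here $\Box_+$ and $\Box$ are interpreted by $R$, and $\Box_*$ by its reflexive transitive closure $R^*$. Consider these axioms:
$$
\begin{array}{llll}
\mathbf T&\Box_+x\to x&\mathbf{Mix}&\Box_*x\to(x\wedge\Box_+\Box_*x)\\
\mathbf{CR}&\Diamond_+\Box_+x\to\Box_+\Diamond_+x\qquad&\mathbf{Ind}&\Box_*(x\to\Box_+x)\to(x\to\Box_*x)\\
\mathbf M&\Box_+\Diamond_+x\to\Diamond_+\Box_+x&\mathbf M_*&\Box_+\Diamond_+x\to\Diamond_+\Box_*x
\end{array}
$$
Let $\mathbf L_+$ be the least normal modal logic containing the left column, and $\mathbf L_*$ the least normal bimodal logic containing both columns. The logic $\mathbf{S4.2.1}$ is given by the left column, written with $\Box$, together with $\Box x\to\Box\Box x$.

**Proposition 2.5.** The theorems of these three logics are laws. They are also valid on all sink frames (on all transitive ones, for $\mathbf{S4.2.1}$).

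*Proof.* Normality, $\mathbf T$, $\mathbf{Mix}$ and $\mathbf{Ind}$ are immediate from the semantics, and transitivity of $\Box$ is shown in [1]. For the other axioms we follow [1, 19] and announce the values of the relevant atoms.

Obtain the Boolean formula $\varphi^\circ$ from $\varphi$ by erasing knowledge operators and quantifiers, and reading $[\psi]\chi$ as $\psi\to\chi$. By induction on $\varphi$, the formulas $\varphi$ and $\varphi^\circ$ are equivalent on every model in which the atoms of $\varphi$ have constant values.

Let $\delta$ be the conjunction of the literals over these atoms that are true in $M_s$. Suppose $M_s\models\varphi^\circ$. Then $\varphi$ holds at $s$ in every submodel of $M|\delta$ containing $s$. As $\delta$ is positive and can be announced at any stage, the formulas $\Diamond_+\Box_+\varphi$, $\Box_+\Diamond_+\varphi$, $\Diamond_+\Box_*\varphi$, $\Diamond\Box\varphi$ and $\Box\Diamond\varphi$ are all true in $M_s$. If $M_s\not\models\varphi^\circ$, then $\varphi$ fails at $s$ in all those submodels, and all five formulas are false.

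Similarly, at any point of a sink frame, each of these five combinations applied to $x$ has the value that $x$ has at $e$. ∎

## 3 Rounds and expressivity

Let $\gamma:=K_ap\wedge\neg K_bK_ap$, the goal used in [1] to separate $APAL$ from epistemic logic. We construct models in which reaching $\gamma$ requires separating two states that differ only far away. Each positive announcement brings the difference one step closer.

### 3.1 An invariance lemma

We use the nested simulations of Groote and Vaandrager [8]. A *nested family* on $M$ is a sequence of simulations $Z_0,\dots,Z_r$ with $Z_{k+1}\subseteq Z_k\cap Z_k^{-1}$. A set $X$ is *$Z$-invariant* if $uZv$ implies that $u\in X$ iff $v\in X$. A formula is $Z$-invariant if its extension is.

The *rank* of an $APAL^+$ formula is $0$ for atoms, is unchanged by negation, and is the maximum for conjunctions. Further,
$$\mathrm{rk}(K_c\varphi)=\mathrm{rk}(\Box_+\varphi)=\mathrm{rk}(\varphi)+1,\qquad \mathrm{rk}([\psi]\varphi)=\mathrm{rk}(\psi)+\mathrm{rk}(\varphi).$$

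**Lemma 3.1.** Let $Z_0,\dots,Z_r$ be a nested family on $M$.

1. If $X\neq\emptyset$ is $Z_j$-invariant, then $Z_j,\dots,Z_r$ restrict to a nested family on $M|X$.
2. If $r\ge1$, every positive formula is $Z_1$-invariant.
3. Every $APAL^+$ formula of rank at most $r$ is $Z_r$-invariant.

*Proof.* For (1), we have $Z_k\subseteq Z_j$ when $k\ge j$. Thus a state that matches a state of $X$ under $Z_k$ is itself in $X$. For (2), apply Lemma 2.3 to $Z_0$ in both directions.

We prove (3) by induction on the formula, for all models and families. The atomic and Boolean cases are clear. Let $uZ_rv$.

**Case $K_c\varphi$.** We have $uZ_{r-1}v$ and $vZ_{r-1}u$, and $\varphi$ is $Z_{r-1}$-invariant. So $u$ has a $c$-neighbour falsifying $\varphi$ iff $v$ has one.

**Case $[\psi]\varphi$.** The formula $\psi$ is $Z_j$-invariant for $j=\mathrm{rk}(\psi)$. Either both states falsify $\psi$, or both lie in $M|\psi$. In the latter case, apply the induction hypothesis to $\varphi$ and the family $Z_j,\dots,Z_r$ on $M|\psi$, using $\mathrm{rk}(\varphi)\le r-j$.

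**Case $\Box_+\varphi$.** By (2), the preceding argument applies with $j=1$ to every positive $\psi$. ∎

### 3.2 A goal that needs $n$ rounds

Let $n\ge1$. The model $E^n$ has the $3n+3$ states
$$(-1,0,1);\qquad(m,0,1),\ (m,1,0),\ (m,1,1)\quad(0\le m<n);\qquad s=(n,0,1),\quad t=(n,1,1).$$
We view $(m,i,j)$ as an edge of *level* $m$ joining the vertices $(m,i)$ and $(m+1,j)$. A vertex $(h,i)$ belongs to agent $c_h$, where $c_h=a$ if $n-h$ is even and $c_h=b$ otherwise. Each state thus has one $a$-vertex and one $b$-vertex. For $c\in\{a,b\}$, two states are $c$-indistinguishable iff they have the same $c$-vertex. The atom $p$ is true at level $m$ iff $n-m$ is even.

The $b$-class of $s$ is $\{s,t\}$. The model $F^n$ differs from $E^n$ only in that this class is split into two singletons.

**Lemma 3.2.** $E^n_s\models\Diamond_+^n\gamma$.

*Proof.* Let $\lambda_m\in\{p,\neg p\}$ be the literal true at level $m$. Put $\eta_n:=\lambda_n$, and for $0\le m<n$ define the existential formulas
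$$\eta_m:=\lambda_m\wedge L_{c_{m+1}}\eta_{m+1},\qquad\varepsilon_m:=\eta_m\wedge L_{c_m}\lambda_{m-1}.$$
We announce $\neg\varepsilon_0,\dots,\neg\varepsilon_{n-1}$ in turn, and claim that $\neg\varepsilon_m$ deletes exactly $(m,1,0)$ and $(m,1,1)$.

Assume this for the earlier rounds. The two states satisfy $\varepsilon_m$, since they have the neighbour $(m-1,0,1)$ and an ascending path to level $n$.

Conversely, let a state of level $k$ satisfy $\varepsilon_m$. Then $k\equiv m\pmod2$. The witnesses for $\eta_m$ ascend one level at each of $n-m$ steps, so $k\le m$. Apart from the two states above, the remaining states of level $k\le m$ have the form $(k,0,1)$. The vertex $(k,0)$ lies on no other state, because $(k-1,1,0)$ has been deleted or never existed. So $(k,0,1)$ falsifies $L_{c_m}\lambda_{m-1}$. This proves the claim.

After the last round, $s$ is alone in its $a$-class, whereas $t$ still has the $a$-neighbour $(n-1,0,1)$, where $p$ is false. Hence $\gamma$ holds at $s$. ∎

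**Lemma 3.3.** On the disjoint union of $E^n$ and $F^n$ there is a nested family $Z_0,\dots,Z_{n-1}$ such that $Z_{n-1}$ relates any two states of level $n$.

*Proof.* For $0\le k<n$, put
$$(h,i)\sqsubseteq_k(h,i')\quad\text{iff}\quad i=i',\ \text{ or }\ h>k,\ \text{ or }\ (h=k\text{ and }i<i').$$
Let $uZ_kv$ iff $u$ and $v$ have the same level and their corresponding vertices are related by $\sqsubseteq_k$. The two states may lie in either model. Nesting, agreement on atoms and the claim about level $n$ are immediate.

Let $uZ_kv$ and $u'\sim_cu$, where $c\in\{a,b\}$. Let $(h,i)$ and $(h,i')$ be the $c$-vertices of $u$ and $v$. If $h=n+1$, take $v'=v$. Otherwise let $(h',j)$ be the other vertex of $u'$, and choose $v'$ in the model of $v$ as follows.

- If $i=i'$, take the state with the same name as $u'$.
- If $i=0$ and $i'=1$, then $j=1$, so $h'\ge0$. Take the state joining $(h,1)$ and $(h',1)$.
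- If $i=1$ and $i'=0$, then $h>k$. So $h'\ge k$, and $(h',j)\sqsubseteq_k(h',1)$. Take the state joining $(h,0)$ and $(h',1)$.

In each case $v'$ exists, $v'\sim_cv$ and $u'Z_kv'$. ∎

**Theorem 3.4.** For every $n\ge1$, $E^n_s\models\Diamond_+^n\gamma\wedge\neg\Diamond_+^{n-1}\gamma$. Moreover, $\Diamond_*\gamma$ is not equivalent to any $APAL^+$ formula, even on finite models.

*Proof.* Lemma 3.2 gives the first conjunct. For the second, restrict the family of Lemma 3.3 to $E^n$. By Lemma 3.1(1) and (2), after any $n-1$ positive announcements the restriction of $Z_{n-1}$ is still a simulation. If $t$ survives, then $tZ_{n-1}s$. By Lemma 2.3, if $K_ap$ then holds at $s$, it holds throughout the $b$-class of $s$. Thus $\gamma$ is false at $s$.

Now let $\varphi$ be an $APAL^+$ formula, and take $n>\mathrm{rk}(\varphi)$. By Lemmas 3.1 and 3.3, $E^n_s$ and $F^n_s$ agree on $\varphi$. But $\Diamond_*\gamma$ is true in $E^n_s$, and it is false in $F^n_s$, where the $b$-class of $s$ is a singleton. ∎

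The linear growth is optimal, since every announcement that changes a model deletes a state.

## 4 Representation of frames

**Definition 4.1.** A *positive representation* of a finite sink frame $(W,R,e)$ consists of a pointed model $M_s$, a family $\mathcal N$ of submodels containing $s$ and closed under positive updates at $s$, a surjection $f:\mathcal N\to W$, and epistemic formulas $\theta_w$ for $w\in W$. For all $N\in\mathcal N$ and $w\in W$ we require:

- **(R1)** $N_s\models\theta_w$ iff $f(N)=w$;
- **(R2)** $f(N)Rw$ iff $f(N')=w$ for some positive update $N'$ of $N$ at $s$.

An *epistemic representation* is defined in the same way, with epistemic updates.

**Lemma 4.2.** Take a positive representation and a valuation $U$ on $W$. For a schema $\alpha$ in $\Box_+,\Box_*$, let $\alpha^U$ result from replacing each variable $x$ by $\bigvee_{w\in U(x)}\theta_w$. Then, for $N\in\mathcal N$, we have $N_s\models\alpha^U$ iff $\alpha$ is true at $f(N)$. The same holds for epistemic representations and schemas in $\Box$.

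*Proof.* By induction on $\alpha$. Use (R1) for variables and (R2) for $\Box_+$ or $\Box$. For $\Box_*$, iterating (R2) shows that the models reachable from $N$ are mapped onto the $R^*$-successors of $f(N)$. ∎

### 4.1 Positive announcements

We record a walk through the frame by deleting one *token* for each step. Later tokens are protected: a positive announcement that deletes one too early must also delete a state that is not a token. Such damage is detectable and irreversible, and we map it to the sink.

Fix a finite sink frame and let $W'=W\setminus\{e\}$. We assume $W'\ne\emptyset$, as a one-state model represents the one-point frame. Put $\ell=|W'|$ if the frame is acyclic, and $\ell=\omega$ otherwise.

A *cell* is a pair $(n,i)$ with $n\in\mathbb N$, $n\le\ell$, $i\in\{0,1,2\}$ and $i\le n$. Its *level* is $n$. There is an *arc* from cell $(n,i)$ to cell $(n+1,j)$ whenever $(i,j)$ belongs to $J=\{(0,0),(0,1),(1,2),(2,2)\}$:
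$$
\begin{array}{cccccccc}
&&&&(2,2)&\to&(3,2)&\cdots\\
&&&\nearrow&&\nearrow\\
&&(1,1)&&(2,1)&&(3,1)&\cdots\\
&\nearrow&&\nearrow&&\nearrow\\
(0,0)&\to&(1,0)&\to&(2,0)&\to&(3,0)&\cdots
\end{array}
$$

We now define $M$. Each state lies in one cell and makes exactly one atom true.

- Cell $(n,i)$ has one *label state* for each atom $q_w$ with $w\in W'$, and one for each atom $d_j$ with $1\le j\le i$. Cell $(0,0)$ has a further label state $s$, with atom $z$.
- Each arc contributes a state with atom $\mathit{out}$ to its source and a state with atom $\mathit{in}$ to its target.
- The $b$-classes are the cells. All label states form one $a$-class, and the two states of each arc form an $a$-class.

The *token* $[n,w]$ is the $q_w$-state of cell $(n,1)$. A submodel containing $s$ is *intact* if:

- **(I1)** only tokens are missing;
- **(I2)** at most one token of each level is missing;
- **(I3)** if $[n,w]$ and $[n+1,v]$ are missing, then $wRv$ and $w\ne v$.

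Otherwise it is *broken*. Deleting further states from a broken model leaves it broken.

We use the following abbreviations:
$$
\begin{array}{ll}
\mathsf{Next}\,\varphi:=L_b(\mathit{out}\wedge L_a(\mathit{in}\wedge\varphi))\qquad&\tau_0:=\mathsf{full}\wedge\neg L_bd_1\wedge\neg L_bd_2\\
\mathsf{Prev}\,\varphi:=L_b(\mathit{in}\wedge L_a(\mathit{out}\wedge\varphi))&\tau_1:=L_bd_1\wedge\neg L_bd_2\\
\mathsf{full}:=\bigwedge_{w\in W'}L_bq_w&\tau_2:=\mathsf{full}\wedge L_bd_1\wedge L_bd_2\\
\mu_w:=\neg L_bq_w
\end{array}
$$
Let $\mathsf{last}$ be $\mathsf{Prev}^\ell\top$ if $\ell$ is finite, and $\bot$ otherwise. In any submodel, each of these formulas has the same value at all surviving states of a cell. We may therefore speak of its truth in a non-empty cell.

**Lemma 4.3.** There is an epistemic formula $\iota$ such that a submodel $N$ containing $s$ is intact iff $N_s\models\iota$.

*Proof.* We first show that (I1) is expressed by
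$$\iota_1:=\tau_0\wedge K_a\bigwedge_{(i,j)\in J}\big((\tau_i\wedge\neg\mathsf{last})\to\mathsf{Next}\,\tau_j\big).$$
Under (I1), all arcs survive, cell $(n,i)$ satisfies $\tau_j$ iff $j=i$, and $\mathsf{last}$ holds exactly at level $\ell$. So $\iota_1$ holds at $s$.

Conversely, assume $N_s\models\iota_1$. We show by induction on $n$ that each cell $(n,i)$ is non-empty and satisfies $\tau_i$, and that both states of each arc into it survive. For $n=0$ this is the first conjunct of $\iota_1$.

Suppose it holds for $n<\ell$. Each cell $(n,i)$ then has a surviving label state, so it is within the range of $K_a$, and it falsifies $\mathsf{last}$. If $i\in\{1,2\}$, its only outgoing arc must survive and lead to a cell satisfying $\tau_2$. If $i=0$, then $\mathsf{Next}\,\tau_1$ must be witnessed by the arc to $(n+1,1)$, since $(n+1,0)$ has no $d_1$-state. As $\tau_0$ and $\tau_1$ are incompatible, $\mathsf{Next}\,\tau_0$ must be witnessed by the arc to $(n+1,0)$. Every cell of level $n+1$ is the target of one of these arcs, so the induction is complete. A cell $(n,i)$ satisfying $\tau_i$ retains all its label states other than tokens, and (I1) follows.

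Now assume (I1). Then $K_a$, evaluated at $s$, reaches every cell, and $\mu_w$ holds exactly in the cells $(n,1)$ from which $[n,w]$ is missing. Consequently, for $n\ge1$:

$(*)$ Cell $(n-1,0)$ satisfies $\mathsf{Next}\,\mu_w$ iff $[n,w]$ is missing, and satisfies $\mathsf{Next}\,\mathsf{Next}\,\mu_v$ iff $[n+1,v]$ is missing. Cells $(k,1)$ and $(k,2)$ satisfy neither formula.

So (I2) and (I3) are expressed by
$$\iota_2:=K_a\bigwedge_{w\ne v}\neg(\mu_w\wedge\mu_v),\qquad
\iota_3:=K_a\bigwedge_{w=v\text{ or not }wRv}\neg(\mathsf{Next}\,\mu_w\wedge\mathsf{Next}\,\mathsf{Next}\,\mu_v),$$
where $w,v$ range over $W'$. Take $\iota:=\iota_1\wedge\iota_2\wedge\iota_3$. ∎

A *walk* is a non-empty sequence $\sigma=w_1\dots w_n$ in $W'$ with $w_kRw_{k+1}$ and $w_k\ne w_{k+1}$ for all $k<n$. Its length is at most $\ell$. Let $M^\sigma$ be the intact model obtained by deleting $[1,w_1],\dots,[n,w_n]$. The next two lemmas show that a positive announcement can extend a walk by any one step, but not by two.

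**Lemma 4.4.** An intact positive update of $M^\sigma$ at $s$ is either $M^\sigma$ or $M^{\sigma v}$ for a walk $\sigma v$.

*Proof.* Let $\sigma$ have length $n$, and let $M^\sigma|\psi$ be intact, with $\psi$ positive. Define a map on cells by
$$g(k,i)=\begin{cases}(k,i)&\text{if }k\le n,\\(k,\max\{i,1\})&\text{if }k=n+1,\\(k,2)&\text{if }k\ge n+2.\end{cases}$$
It maps arcs to arcs. Among the arcs ending at level at most $n+1$, only $(n,0)\to(n+1,0)$ is moved, and it goes to $(n,0)\to(n+1,1)$. Every later arc goes to one of type $(1,2)$ or $(2,2)$.

In $M^\sigma$, every label of a cell also occurs in its image. This is because $g$ is the identity up to level $n$, never decreases the second coordinate, and no token above level $n$ is missing.

Hence $g$ induces a map on the states of $M^\sigma$. A label state goes to the state with the same atom in the image cell, and the two states of an arc go to those of the image arc. This map preserves atoms, $a$-links and $b$-links, so it is a simulation.

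For $k\ge n+2$, the token $[k,v]$ is mapped to a state of cell $(k,2)$. That state satisfies $\psi$ by (I1). By Lemma 2.3, so does $[k,v]$. By (I2), no further token of level at most $n$ is deleted, and at most one token $[n+1,v]$ is. If one is, then $\sigma v$ is a walk by (I3). ∎

**Lemma 4.5.** If $\sigma$ and $\sigma v$ are walks, then $M^{\sigma v}$ is a positive update of $M^\sigma$ at $s$.

*Proof.* Let $\sigma$ have length $n$. Define existential formulas by $\pi_0:=L_bz$ and $\pi_{k+1}:=\mathsf{full}\wedge\mathsf{Prev}\,\pi_k$. In $M^\sigma$, a cell satisfies $\pi_k$ iff it ends a path of $k$ arcs from $(0,0)$ along which $\mathsf{full}$ holds.

Cells $(n+1,0)$ and $(n+1,1)$ satisfy $\pi_{n+1}$. Cell $(n+1,2)$ does not, because every path to it passes through some $(k,1)$ with $k\le n$, where a token is missing. Thus $q_v\wedge L_bd_1\wedge\pi_{n+1}$ is true exactly at $[n+1,v]$. Its negation is the required positive announcement. ∎

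**Theorem 4.6.** Every finite sink frame has a positive representation. If the frame is acyclic, the model can be taken finite.

*Proof.* Let $\mathcal N$ consist of the models $M^\sigma$ and all broken submodels containing $s$. By Lemma 4.4, it is closed under positive updates at $s$. Let $f(M^\sigma)$ be the last entry of $\sigma$, and map broken models to $e$. The walks of length one and the broken model $M|z$ show that $f$ is surjective. Put
$$\theta_e:=\neg\iota,\qquad\theta_w:=\iota\wedge L_a(\mathsf{Next}\,\mu_w\wedge\neg\mathsf{Next}\,\mathsf{Next}\,\neg\mathsf{full})\quad(w\in W').$$
By $(*)$, in $M^\sigma$ the formula $\theta_w$ says that some $[k,w]$ is missing while no token of level $k+1$ is. This means that $\sigma$ ends in $w$. Together with Lemma 4.3, this gives (R1).

For broken models (R2) is immediate. For $M^\sigma$, Lemma 4.4 shows that every positive update is mapped to an $R$-successor of $f(M^\sigma)$. All successors are obtained: $f(M^\sigma)$ itself by announcing $\top$, the sink by announcing $z$, and the others by Lemma 4.5. Finally, $M$ is finite when $\ell$ is. ∎

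### 4.2 Arbitrary announcements

For $\Box$, no protection is needed. We adapt the buttons and switches of [11], again mapping irreversible damage to the sink.

**Theorem 4.7.** Every finite transitive sink frame has an epistemic representation.

*Proof.* Again assume that $W'=W\setminus\{e\}$ is non-empty, and fix an enumeration of it. The model $M$ has these states:

- a state $s$ with atom $z$;
- for each $w\in W'$, a *button* with atom $q_w$;
- for $w\in W'$, $\xi\in\{0,1\}^{\mathbb N}$ and $i\in\{0,1\}$, a state $(w,\xi,i)$ with atom $d_{w,i}$ and the atoms $r_k$ for which $\xi_k=1$.

The relation $\sim_a$ is universal. The only non-singleton $b$-classes are the pairs $\{(w,\xi,0),(w,\xi,1)\}$.

For a set of states or a submodel $X$, put $X_{w,i}=\{\xi:(w,\xi,i)\in X\}$. Call $X$ *tame* if all these sets are clopen, that is, depend on finitely many coordinates. The tame sets are exactly those defined by Boolean formulas.

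In a tame submodel $N$, every epistemic formula defines a tame set. Indeed, $L_a$ gives the whole domain or the empty set, and $L_b$ applied to $X$ has components $N_{w,i}\cap(X_{w,0}\cup X_{w,1})$. So the epistemic updates of $N$ at $s$ are exactly its tame submodels containing $s$.

Let $D(N)$ be the set of points whose buttons are missing from $N$. Let $\mathcal N$ consist of the tame $N$ containing $s$ with $D(N)\ne\emptyset$. Call $N$ *intact* if any two members of $D(N)$ are $R$-comparable and every $I_w:=N_{w,0}\cap N_{w,1}$ is non-empty. Failure of this condition passes to submodels. Call $w$ *flagged* if $N_{w,0}\not\subseteq N_{w,1}$.

For intact $N$, choose $u\in D(N)$ that is seen by all members of $D(N)$, and put $C(N)=\{v:uRvRu\}$. This does not depend on the choice of $u$. Let $f(N)$ be the first flagged member of $C(N)$, or its first member if none is flagged. For all other $N$, put $f(N)=e$.

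The value $f(N)$ is determined by the truth values at $s$ of the finitely many formulas
$$L_aq_w,\qquad L_a(d_{w,0}\wedge L_bd_{w,1}),\qquad L_a(d_{w,0}\wedge\neg L_bd_{w,1}).$$
Suitable Boolean combinations of them therefore satisfy (R1). As $D(N)$ can only grow and $R$ is transitive, $f(N)Rf(N')$ for every update $N'$.

Conversely, suppose $f(N)Rv$. If $v=e$, announce $z$. Otherwise $N$ is intact. Delete the button of $v$, if present, and shrink both components of every $w$ to $I_w$. Then shrink component $(v,1)$ further, to a non-empty proper clopen subset of $I_v$. The result $N'$ is intact, all members of $D(N')$ see $v$, and only $v$ is flagged. So $f(N')=v$, which proves (R2). The same operations applied to $M$ show that $f$ is surjective. ∎

## 5 Axiomatisation

It remains to show that the axioms are complete for finite sink frames. For $\mathbf{S4.2.1}$ it is standard that every non-theorem fails on a finite transitive sink frame; see [16, Proposition 11].

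Without transitivity some care is needed. The McKinsey axiom on its own is not canonical [6], and the usual canonical argument needs Lemmon's infinite strengthening of it [7]. Canonicity is known over weakly transitive logics [4]. We know of no source for the reflexive case, so we derive Lemmon's axioms from $\mathbf T$ and $\mathbf M$.

Write $\mathrm{st}(\alpha)$ for $\Box_+\alpha\vee\Box_+\neg\alpha$. Then $\mathbf M$ is equivalent to $\Diamond_+\mathrm{st}(x)$.

**Lemma 5.1.** For all $k,n\ge1$, the following are derivable from $\mathbf T$ and $\mathbf M$:

1. $\Box_+\Diamond_+^kx\to\Diamond_+x$;
2. $\Diamond_+(\mathrm{st}(x_1)\wedge\dots\wedge\mathrm{st}(x_n))$.

*Proof.* (1) Let $\beta$ be the disjunction of $\Diamond_+^jx\wedge\neg\Diamond_+^{j-1}x$ over odd $j\le k$. In a reflexive Kripke model, $\beta$ says that the distance to the nearest $x$-point is odd and at most $k$.

Suppose a point satisfies $\Box_+\Diamond_+^kx\wedge\neg\Diamond_+x$. Each of its successors has some distance $j$ with $1\le j\le k$. That successor sees both itself and a point of distance $j-1$, so it falsifies $\mathrm{st}(\beta)$. By completeness of $\mathbf{KT}$ for reflexive models [2], we can derive
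$$(\Box_+\Diamond_+^kx\wedge\neg\Diamond_+x)\to\neg\Diamond_+\mathrm{st}(\beta).$$
Now apply $\mathbf M$ to $\beta$.

(2) The dual of (1), for $k=2$, is $\Box_+x\to\Diamond_+\Box_+^2x$. Applying it to $x$ and to $\neg x$ gives $\mathrm{st}(x)\to\Diamond_+\Box_+\mathrm{st}(x)$. With $\mathbf M$ we obtain $\Diamond_+^2\Box_+\mathrm{st}(x)$.

Let $\chi_n=\bigwedge_{i\le n}\mathrm{st}(x_i)$. The case $n=1$ is $\mathbf M$. If $\Diamond_+\chi_n$ is derivable, so is $\Box_+^2\Diamond_+\chi_n$. Together with $\Diamond_+^2\Box_+\mathrm{st}(x_{n+1})$ this gives $\Diamond_+^3\chi_{n+1}$. Necessitation and (1) give $\Diamond_+\chi_{n+1}$. ∎

We now consider maximal consistent sets for $\mathbf L_+$ or $\mathbf L_*$, with the canonical relation $R$ for $\Box_+$. For $\mathbf L_+$, ignore all clauses about $\Box_*$.

**Lemma 5.2.** Every maximal consistent $\Gamma$ has an $R$-successor $\Gamma^\infty$ such that, for all $\alpha$:

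1. $\alpha\in\Gamma^\infty$ iff $\Box_+\alpha\in\Gamma^\infty$ iff $\Box_*\alpha\in\Gamma^\infty$;
2. $\alpha\in\Gamma^\infty$ iff $\Diamond_+\Box_+\alpha\in\Gamma$;
3. if $\Gamma R\Delta$, then $\Delta^\infty=\Gamma^\infty$.

*Proof.* By Lemma 5.1(2), the set $\{\alpha:\Box_+\alpha\in\Gamma\}$ together with all schemas $\mathrm{st}(\alpha)$ is consistent. Extend it to a maximal consistent $\Gamma^\infty$. By $\mathbf T$, this set contains all or none of $\alpha,\Box_+\alpha,\Diamond_+\alpha$.

If $\alpha\in\Gamma^\infty$, then $\Box_+\Diamond_+\alpha\in\Gamma^\infty$. By $\mathbf M_*$, it contains $\Diamond_+\Box_*\alpha$, and hence $\Box_*\alpha$. The converse follows from $\mathbf{Mix}$. This proves (1).

The forward direction of (2) follows from (1). If $\Diamond_+\Box_+\alpha\in\Gamma$, then $\Box_+\Diamond_+\alpha\in\Gamma$ by $\mathbf{CR}$. So $\Diamond_+\alpha$, and hence $\alpha$, is in $\Gamma^\infty$.

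For (3), let $\alpha\in\Gamma^\infty$. By (1) and (2), $\Diamond_+\Box_+\Box_+\alpha\in\Gamma$. By $\mathbf{CR}$, $\Diamond_+\Box_+\alpha\in\Delta$, so $\alpha\in\Delta^\infty$. Equality follows by maximality. ∎

**Proposition 5.3.** Every non-theorem of $\mathbf L_*$ fails on a finite sink frame. Every non-theorem of $\mathbf L_+$ fails on a finite acyclic sink frame.

*Proof.* We use the usual filtration for dynamic logic [2, 13], with an added sink. Given a non-theorem $\alpha$, take a maximal consistent $\Gamma_0$ omitting it. Let $\Sigma$ be a finite subformula-closed set that contains $\alpha$, and contains $\Box_+\Box_*\beta$ whenever it contains $\Box_*\beta$. Put
$$X=\{\Gamma:\Gamma^\infty\cap\Sigma=\Gamma_0^\infty\cap\Sigma\}.$$
By Lemma 5.2(2), $X$ consists of the maximal consistent sets containing one particular schema. By Lemma 5.2(3), it is closed under $R$.

Let $W$ consist of the sets $\Gamma\cap\Sigma$ for $\Gamma\in X$, together with a separate copy $e$ of $\Gamma_0^\infty\cap\Sigma$. Put
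$$R'=\{(\Gamma\cap\Sigma,\Delta\cap\Sigma):\Gamma\in X,\ \Gamma R\Delta\}\cup(W\times\{e\}).$$
This is a finite sink frame. Make each variable true at the points containing it. We show by induction that each $\beta\in\Sigma$ is true at $u\in W$ iff $\beta\in u$. At $e$ this follows from Lemma 5.2(1). Let $u=\Gamma\cap\Sigma$ with $\Gamma\in X$. Only the modal cases need attention.

**Case $\Box_+\beta$.** If $\Box_+\beta\in u$, then all $R'$-successors of $u$ contain $\beta$. This includes $e$, because $\Gamma R\Gamma^\infty$. If $\Box_+\beta\notin u$, some $R$-successor of $\Gamma$ omits $\beta$, and it lies in $X$.

**Case $\Box_*\beta$.** If $\Box_*\beta\in u$, then by $\mathbf{Mix}$ and the definition of $R'$, both $\Box_*\beta$ and $\beta$ belong to every point reachable from $u$.

Conversely, suppose that all these points contain $\beta$. Let $Y$ consist of those $\Delta\in X$ for which $\Delta\cap\Sigma$ is reachable from $u$. As $\Sigma$ is finite, there is a schema $\eta$ that belongs to exactly the members of $Y$. Since $Y$ is closed under $R$ and its members contain $\beta$, both $\eta\to\Box_+\eta$ and $\eta\to\beta$ are theorems. By necessitation and $\mathbf{Ind}$, so is $\eta\to\Box_*\beta$. As $\Gamma\in Y$, we get $\Box_*\beta\in u$.

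Thus $\alpha$ fails at $\Gamma_0\cap\Sigma$.

For $\mathbf L_+$ we still have to remove cycles. Let $d$ be the modal depth of $\alpha$. Take $e$ and the points $(w,k)$ with $w\ne e$ and $0\le k\le d$, giving $(w,k)$ the valuation of $w$. Let every point see itself and $e$, and let $(w,k)$ see $(v,k+1)$ when $wR'v$. This is a finite acyclic sink frame. By induction on schemas, $(w,k)$ and $w$ agree on those of depth at most $d-k$. Truth at $e$ is unchanged. So $\alpha$ still fails. ∎

**Theorem 5.4.** On $\mathcal S5$ models, with at least two agents and infinitely many atoms:

1. A schema in $\Box_+$ is a law iff it is a theorem of $\mathbf L_+$.
2. A schema in $\Box_+,\Box_*$ is a law iff it is a theorem of $\mathbf L_*$.
3. A schema in $\Box$ is a law iff it is a theorem of $\mathbf{S4.2.1}$.

In each case, a non-theorem has an invalid instance obtained by substituting epistemic formulas. In case (1), such an instance fails on a finite model.

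*Proof.* Soundness is Proposition 2.5. A non-theorem fails at some point of a finite sink frame, which can be taken acyclic in case (1) and transitive in case (3). Represent this frame by Theorem 4.6 or 4.7, and choose $N$ that is mapped to the refuting point. By Lemma 4.2, an instance with epistemic formulas is false in $N_s$. ∎

Two agents are needed. With one agent, every epistemic formula is equivalent on a given equivalence class to a Boolean formula, so $\Box_+$ and $\Box$ coincide.

The axiom $\mathbf M_*$ is also needed. We show this with the recession frame, as used by van Benthem [17].

**Proposition 5.5.** $\mathbf M_*$ is not derivable from the other axioms of $\mathbf L_*$.

*Proof.* On $\mathbb N$, let $mRn$ iff $n\ge m-1$, and allow only finite and cofinite sets as values of variables. The relation $R^*$ is universal, and these sets are closed under the Boolean and modal operations. The axioms $\mathbf T$, $\mathbf{Mix}$ and $\mathbf{Ind}$ hold. Both $\Diamond_+\Box_+x$ and $\Box_+\Diamond_+x$ are true everywhere if $x$ is cofinite, and nowhere if it is finite. So $\mathbf{CR}$ and $\mathbf M$ hold. But $\mathbf M_*$ fails when $x$ denotes $\mathbb N\setminus\{0\}$. ∎

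## 6 Complexity

Satisfiability on reflexive Kripke models is PSPACE-complete for the basic modal language [14]. It is EXPTIME-complete when a modality for the reflexive transitive closure is added [9]. We reduce to and from these problems.

**Theorem 6.1.** Under the assumptions of Theorem 5.4, recognising laws is PSPACE-complete for schemas in $\Box_+$, and EXPTIME-complete for schemas in $\Box_+,\Box_*$.

*Proof.* By Propositions 2.5 and 5.3 and Theorem 5.4, the laws are the schemas valid on sink frames. Both complexity classes are closed under complement, so we consider satisfiability on sink frames.

For the upper bounds, try each truth assignment $g$ to the variables of $\alpha$. Let $\beta^g\in\{\top,\bot\}$ be the value of $\beta$ at a sink with valuation $g$. Define a translation that fixes variables, commutes with Boolean connectives, and satisfies
$$t_g(\Box_+\beta)=\Box_+t_g(\beta)\wedge\beta^g,\qquad t_g(\Box_*\beta)=\Box_*t_g(\beta)\wedge\beta^g.$$
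In a model whose sink has valuation $g$, the schemas $\alpha$ and $t_g(\alpha)$ are equivalent. Conversely, if $t_g(\alpha)$ holds at a point of a reflexive model, then $\alpha$ holds there after adding a new sink with valuation $g$. Both claims follow by induction. We therefore need at most exponentially many tests on inputs of linear size, and their space can be reused.

For the lower bounds, take a fresh variable $y$. Obtain $\alpha^y$ by recursively replacing the argument $\beta$ of each box by $y\to\beta^y$. Consider $y\wedge\alpha^y$, adding the conjunct $\Box_*(\neg y\to\Box_+\neg y)$ in the bimodal case.

A reflexive model of $\alpha$ yields a model of this schema on a sink frame: make $y$ true everywhere and add a sink where it is false. Conversely, given such a model, restrict it to the $y$-points reachable from the point of evaluation. In the bimodal case, the extra conjunct ensures that paths between these points stay among them. The restriction is then a reflexive model of $\alpha$. ∎

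## 7 Conclusion

With at least two agents and infinitely many atoms, reflexivity, Church–Rosser and McKinsey generate all laws of the positive announcement quantifier on $\mathcal S5$. No weaker law of composition remains, because positive announcements realise every finite sink frame. We also determined the laws of the iterated and the unrestricted quantifiers, and showed that iteration is not expressible in $APAL^+$.

We have not determined the laws that mix $\Box$ and $\Box_+$. The construction of Section 4.1 does not settle them, since an unrestricted announcement can delete protected tokens and leave gaps in the recorded walk.
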